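# The Approximation Threshold of Joint Caching and Recommendations under Distortion Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract**—A recommender system can raise the hit ratio of a cache by deviating from the top-$R$ lists of its users. Such deviations have been controlled through recommendation windows, which forbid many lists that respect a user's distortion tolerance. We ask how well caching and recommendations can be jointly optimized when all these lists are allowed, so that the tolerance becomes a budget for the whole list. The hit ratio is then not submodular in the cache placement, even after optimizing the lists. For a single cache and recommendations that receive equal attention, we determine the approximation threshold over all list lengths. It is
$$\gamma=\min_{\mu\ge0}\frac{\mu+(1-1/e)e^{-\mu}}{1+\mu}=0.5882\ldots$$
For every fixed $\epsilon>0$, a randomized polynomial-time algorithm attains $\gamma-\epsilon$ times the optimal hit ratio in expectation, for arbitrary item sizes, tolerances and list length. Attaining $\gamma+\epsilon$ is NP-hard for a sufficiently large constant list length, even with unit sizes. The main step is a sharp inequality for the number of independently sampled items that fit within a distortion budget.

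**Index Terms**—content caching, recommender systems, approximation algorithms, hardness of approximation, correlation gap

## 1 Introduction

The demand that reaches an edge cache depends on what users are recommended. A provider that controls both mechanisms can therefore store items that many users find acceptable and steer requests towards them. Chatzieleftheriou, Karaliopoulos and Koutsopoulos [1] formalized this as the Joint Caching and Recommendations Problem (JCRP). They protect each user through a *preference distortion tolerance*: the total preference of her $R$ recommended items may fall short of that of her top $R$ items only by a given fraction.

The JCRP enforces the tolerance indirectly. Recommendations are confined to a *window* of top-ranked items, short enough that even the worst list inside it is tolerable. Section 7.1 of [1] observes that this is conservative and writes down the constraint that admits every tolerable list. It then sets this constraint aside on computational grounds.

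*Motivation.* Windows can sacrifice almost the entire hit ratio (Proposition 3.2), so it matters how hard the exact constraint really is. The usual route to a guarantee is to optimize the lists for each placement and show that the result is submodular [2]. That route is closed here, because the items of a list compete for one budget. To our knowledge, no constant-factor guarantee has been published for this problem.

*Our Contributions.* We keep the single cache and the baseline equal-attention model of [1], recalled in Section 2.

- In Section 3 we formulate the budgeted problem. We show that for every $R\ge2$ it is NP-hard to approximate within an explicit constant below $1-1/e$, the ratio familiar from submodular caching problems. These constants tend to $\gamma$ as $R$ grows.
- In Section 4 we give a randomized algorithm based on a linear program over recommendation lists.
- In Section 5 we prove that its expected ratio is at least $\gamma-\epsilon$. The proof shows that independent sampling retains a fraction $\gamma$ of the expected size of any random set that respects a distortion budget.

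The two formulations thus behave very differently. With $R=10$, unit sizes and users who always follow recommendations, the window problem can be approximated within $0.874$ by the multi-coverage algorithm of [3]. The threshold of the budgeted problem lies between $0.588$ and $0.599$.

## 2 System Model

### 2.1 Cache, Content, and Users

A cache of capacity $C$ serves a set $\mathcal U$ of users. Each item $i$ of the catalogue $\mathcal I$ has size $L_i>0$, and $L(P)=\sum_{i\in P}L_i$. A *placement* is a set $P\subseteq\mathcal I$ with $L(P)\le C$.

User $u$ has a preference distribution $p_u$ over $\mathcal I$ and is shown a *list* of exactly $R$ distinct items. With probability $w_u$ she requests a uniformly random item of the list. Otherwise she draws her request from $p_u$. The distributions $p_u$ are arbitrary. Any of them can be obtained from the feature model of [1] by using one thematic category per item.

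### 2.2 Windows and Budgets

Let $T_u$ be the set of the $R$ items that $u$ prefers most, and let $r_u\in[0,1)$ be her tolerance. A list $A$ is *tolerable* if
$$p_u(A)\ge(1-r_u)\,p_u(T_u).\tag{1}$$
This is constraint (24) of [1]. The window $\mathcal W_u$ consists of the top $K_u$ items, where $K_u$ is the largest $k$ such that the items ranked $k-R+1,\dots,k$ form a tolerable list.

We call a set *admissible* for $u$ if it is contained in a tolerable list. Let $f_u(P)$ be the size of a largest admissible subset of $P$. This is the largest number of cached items that can be recommended to $u$. The function $f_u$ is monotone and subadditive.

## 3 The Budgeted Caching and Recommendations Problem

The *Budgeted JCRP* (BJCRP) asks for a placement and tolerable lists that maximize the cache hit ratio. Equivalently, it is
$$\max_{L(P)\le C}\ H(P)=\sum_{i\in P}\beta_i+\sum_{u\in\mathcal U}\alpha_uf_u(P),\tag{2}$$
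where $\alpha_u=w_u/(R|\mathcal U|)$ and $\beta_i=\sum_u(1-w_u)p_u(i)/|\mathcal U|$. We denote the optimum by $H_{OPT}$.

The minimum defining $\gamma$ is attained at the positive root $\mu^*$ of $(2+\mu)e^{-\mu}=e/(e-1)$. With $m^*=1+\mu^*$, substitution gives
$$\gamma(m^*+1)=m^*,\qquad 0.4286<\mu^*<0.4288,\qquad 0.5882<\gamma<0.5883.\tag{3}$$

### 3.1 Structure of the Problem

Fix a user and number the items so that their preferences satisfy $a_1\ge a_2\ge\cdots$. An item is *better* than another if its number is smaller. Her *budget* is $B=r_u(a_1+\dots+a_R)$. Define
$$c_j(i)=(a_{R-j+1}-a_i)^+\ \text{ for }j\le R,\qquad c_j(i)=\infty\ \text{ for }j>R.$$
The *cost* of a multiset $S$ with elements $i_1\ge\dots\ge i_s$ is $c(S)=\sum_jc_j(i_j)$.

Each $c_j$ is non-negative and non-decreasing. Hence $c(S')\le c(S)$ whenever the elements of $S'$ can be matched to distinct elements of $S$ that are no better. We call this property *dominance*.

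**Proposition 3.1.** *A set $S$ is admissible if and only if $c(S)\le B$.*

**Proof.** Let $S=\{i_1>\dots>i_s\}$, where we may assume $s\le R$. A list $l_1>\dots>l_R$ is tolerable exactly when its loss $\sum_j(a_{R-j+1}-a_{l_j})$ is at most $B$. We always have $l_j\ge R-j+1$. If the list contains $S$, we also have $l_j\ge i_j$ for $j\le s$. Its loss is then at least $c(S)$.

Conversely, $i_j+j$ is non-increasing in $j$, so the indices with $i_j>R-j+1$ form a prefix $1,\dots,J$. The list $\{i_1,\dots,i_J\}\cup\{1,\dots,R-J\}$ contains $S$ and has loss $c(S)$. □

Thus $f_u(P)$ is the largest $k$ for which the best $k$ items of $P$ cost at most $B$, and the proof constructs an optimal list. Since (1) is invariant under scaling, we describe examples by unnormalized *scores*.

**Proposition 3.2.** *Restricting lists to windows can reduce the optimal hit ratio by a factor $|\mathcal U|$. Moreover, for every $R\ge2$, the function $f_u$ need not be submodular.*

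**Proof.** Take $R=2$, $C=1$, unit sizes, $w_u=1$ and $r_u=r\in(0,1/3)$. Each user gives scores $2$ and $1$ to two private items, $1-3r$ to one common item, and $0$ to the rest. Her window contains only her private items, so the window optimum is $1/(2|\mathcal U|)$. Her top item together with the common item is tolerable, so $H_{OPT}=1/2$.

For the second claim, let $r_u=1/(2R)$ and let the top $R$ scores equal $1$, so that $B=1/2$. Call an item *heavy* if its score is $1/2$ and *light* if its score is $1-1/(2R)$. Among such items, the admissible sets are the single heavy items and the sets of at most $R$ light items. Start from one heavy item. Adding a first light item leaves $f_u$ unchanged, while adding a second raises it. □

### 3.2 Hardness of Approximation

Heavy and light items also yield the hardest instances. We embed them in a reduction in the style of Feige [5], following the framework of [4].

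An instance of *$h$-ary label cover* is a regular $h$-uniform hypergraph $(V,E)$, with maps $\pi_{e,v}$ from a set of labels to $\{1,\dots,Q\}$ for all $v\in e\in E$. A labeling $\sigma$ satisfies $e$ *strongly* if the $h$ values $\pi_{e,v}(\sigma(v))$ are all equal, and *weakly* if at least two are equal. We use [4, Proposition 3.2]: for all $h\ge2$ and $\zeta>0$ there is a constant $Q$ for which it is NP-hard to distinguish the following cases.

- YES: some labeling strongly satisfies all edges.
- NO: no labeling weakly satisfies more than a fraction $\zeta$ of the edges.

**Proposition 3.3.** *Fix $R\ge2$, rationals $\mu\in(0,1/2]$ and $w\in(0,1]$, and $\epsilon\in(0,1)$. Let $\lambda=1-\mu/R$ and*
$$\rho(R,\mu)=\frac{\mu+e^{-\mu}(1-e^{-\lambda})}{\mu+\lambda}.$$
*It is NP-hard to approximate the BJCRP within $\rho(R,\mu)+\epsilon$, even with unit sizes, $w_u=w$ and $r_u=1/(2R)$ for all users.*

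**Proof.** Let $\eta=\epsilon/6$ and $g(t)=e^{-\mu t}-e^{-(\mu+\lambda)t}$. Choose $h\ge R$ so large that
$$(1-\mu/h)^k-(1-(\mu+\lambda)/h)^k\le g(k/h)+\eta\quad\text{for }0\le k\le h/\eta.\tag{4}$$
Take a label cover instance with $\zeta=\eta^3/h^2$.

*Construction.* A random *pattern* marks positions in $\{1,\dots,h\}$. With probability $\lambda$ it marks one uniformly random position heavy. With probability $\mu/R$ it marks a uniformly random set of $R$ positions light. The probabilities are rational, so a pattern is a uniform element of a multiset $\Omega$ of constant size.

Let $C=|V|$ and $n=\lceil RC/(w\eta)\rceil$. Create an item $(v,\ell)$ for each vertex $v$ and label $\ell$. Create $n$ users for each edge $e=(v_1,\dots,v_h)$ and each $\omega\in\Omega^Q$. For such a user, item $(v_j,\ell)$ is heavy or light, with the scores of Proposition 3.2, if position $j$ is so marked in pattern $\omega_{\pi_{e,v_j}(\ell)}$. Each user also has $n$ private items of score $1$. All other scores are $0$.

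We measure a placement by $RH/w$. This is the average of $f_u(P)$ plus a non-negative term of at most $RC/(wn)\le\eta$.

*YES case.* Cache the items $(v,\sigma(v))$. For each user, the $h$ cached items on her edge are marked by a single pattern. The average of $f_u$ is therefore $\lambda+R\cdot\mu/R=\lambda+\mu\ge1$.

*NO case.* Cached private items add at most $C/n\le\eta$ to the average of $f_u$, so we discard them. Let $\Lambda(v)$ be the set of labels cached at $v$, and put $t_e=\frac1h\sum_{v\in e}|\Lambda(v)|$. By regularity, the average of $t_e$ is at most $1$.

Call $e$ *good* if $t_e\le1/\eta$ and the sets $\pi_{e,v}(\Lambda(v))$, $v\in e$, are pairwise disjoint. At most a fraction $\eta$ of the edges violate the first condition. Now label each vertex by a uniform element of $\Lambda(v)$, or arbitrarily if this set is empty. An edge violating only the second condition is weakly satisfied with probability at least $(\eta/h)^2$. Such edges therefore form a fraction of at most $\zeta(h/\eta)^2=\eta$.

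For a random user of edge $e$, let $X$ and $Y$ count her cached light and heavy items. Then
$$f_u(P)\le X+\mathbf 1\{X=0,\ Y\ge1\},\qquad \mathbb EX=\mu t_e.$$
If $e$ is good, its cached items involve $k\le ht_e$ independent patterns, each at one position only. The mean of the indicator is then the left side of (4).

We have $g'(t)=e^{-\mu t}[(\mu+\lambda)e^{-\lambda t}-\mu]$. So $g$ is concave up to its maximum and decreasing afterwards. Also $g'(1)\ge0$, because $\mu(e^\lambda-1)\le\mu(e-1)\lambda\le\lambda$. The tangent at $1$ is thus non-decreasing and lies above $g\ge0$ on $[0,\infty)$. In particular,
$$g(k/h)\le g(1)+g'(1)(t_e-1).$$
We average over the edges, bounding the indicator by $1$ on those that are not good. Collecting all error terms gives $RH/w\le\mu+g(1)+5\eta$. The ratio between the two cases is below $\rho(R,\mu)+\epsilon$. □

We have $\rho(R,0)=1-1/e$, and the derivative in $\mu$ at $0$ is $(1-1/R)(2/e-1)<0$. So for every $R\ge2$ the hardness ratio is below $1-1/e$. For example,
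$$\rho(2,0.17)<0.623,\qquad\rho(5,0.35)<0.607,\qquad\rho(10,0.39)<0.599.$$
Finally, $\rho(R,\mu)\to\gamma$ as $R\to\infty$ and $\mu\to\mu^*$. Hence every constant ratio above $\gamma$ is NP-hard to attain.

## 4 An Algorithm for the Budgeted Problem

### 4.1 Description of the Algorithm

Let $\epsilon=1/n$ for an integer $n\ge4$. The algorithm generates candidate placements and returns the best one, with the lists of Proposition 3.1.

*Step 1 (enumeration).* Every placement $G$ with at most $n^5$ items is a candidate. For each such $G$ and each item size $s$ with $C':=C-L(G)\ge n^4s$, let $J=\{i\notin G:L_i\le s\}$ and run Steps 2 and 3.

*Step 2 (relaxation).* Solve the following program within a factor $1-2\epsilon$. Here $i$ ranges over $G\cup J$, and $S$ ranges over the subsets of $G\cup J$ that are admissible for $u$.
$$\begin{aligned}\max\quad&\sum_i\beta_iy_i+\sum_{u,S}\alpha_u|S|z_{uS}\\ \text{s.t.}\quad&\sum_Sz_{uS}\le1\quad\forall u,\qquad\sum_{S\ni i}z_{uS}\le y_i\quad\forall u,i,\\&\sum_{i\in J}L_iy_i\le C',\qquad0\le y\le1,\qquad z\ge0.\end{aligned}\tag{5}$$

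*Step 3 (rounding).* Add each $i\in J$ to $G$ independently with probability $(1-\epsilon)y_i$. The resulting set is a candidate if it fits in the cache.

### 4.2 Complexity of the Algorithm

For fixed $\epsilon$ there are polynomially many pairs $(G,s)$. Program (5) may have exponentially many variables. We solve it by the standard method of approximate dual separation, as in [6].

The dual constraint of $z_{uS}$ reads $\theta_u\ge\sum_{i\in S}(\alpha_u-\xi_{ui})$. Give profit $(\alpha_u-\xi_{ui})^+$ to each $i\in G\cup J$ for which $\{i\}$ is admissible, and profit $0$ to all other items. Separation amounts to finding a tolerable list of maximum profit.

The largest single profit $\bar v$ is a lower bound on this maximum. If $\bar v>0$, round the profits down to multiples of $\epsilon\bar v/R$. A dynamic program over the items records the largest total preference for each cardinality and rounded profit. It finds a $(1-\epsilon)$-optimal list in polynomial time.

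If this oracle detects no violation, dividing each $\theta_u$ by $1-\epsilon$ satisfies all these constraints. It raises the dual objective by a factor of at most $1/(1-\epsilon)$. The ellipsoid method, with binary search on the objective, therefore generates polynomially many variables that support a $(1-2\epsilon)$-optimal solution of (5).

## 5 Properties and Performance Bounds of the Algorithm

In Sections 5.1–5.3 we fix one user and write $f=f_u$. Let $S$ be a random admissible set. Item $i$ has *mass* $x_i=\Pr(i\in S)$, and the total mass is $m=\mathbb E|S|$. Let $Z$ contain each item $i$ independently with probability $x_i$. Our goal is $\mathbb Ef(Z)\ge\gamma m$.

The proof conditions on whether the best item of positive mass is sampled. Most of the work lies in showing that, for $m\ge m^*$, a best item that is surely present is worth a whole extra unit of mass.

Let $\tau_1<\tau_2<\cdots$ be the points of a unit-rate Poisson process with counting function $N(t)$. Write $\Pi_k(t)=\Pr(\tau_k<t)$, which is $0$ for $t\le0$. For $t\ge0$,
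$$\Pi_1(t)=1-e^{-t},\qquad\Pi_2(t)=1-(1+t)e^{-t},\qquad\sum_{k\ge1}\Pi_k(t)=t.$$

### 5.1 Three Tools

Lay the items out on $[0,m)$, best first, on intervals of lengths $x_i$. The item at position $t$ is $\iota(t)=\min\{i:x_1+\dots+x_i>t\}$.

**Proposition 5.1 (averaging).** *Let $S$ be a random multiset that always has $c(S)\le B$, and let $x_i$ be the mean multiplicity of item $i$. Then*
$$\int_0^mc_{\lceil m-t\rceil}(\iota(t))\,dt\le B.\tag{6}$$
*In particular, for every integer $k\le m$,*
$$\sum_{j=1}^kc_j(\iota(m-j))\le B.\tag{7}$$

**Proof.** For a level $\theta$, let $M_\theta$ count the elements of $S$ with preference below $\theta$. Let $\kappa_\theta$ count the indices $j\le R$ with $a_{R-j+1}\le\theta$. The condition $a_{i_j}<\theta<a_{R-j+1}$ is equivalent to $\kappa_\theta<j\le M_\theta$. Hence
$$c(S)=\int(M_\theta-\kappa_\theta)^+\,d\theta.$$
For position $t$, the corresponding condition is $m-\mathbb EM_\theta\le t<m-\kappa_\theta$. So the left side of (6) equals $\int(\mathbb EM_\theta-\kappa_\theta)^+d\theta$, which is at most $\mathbb Ec(S)$ by Jensen's inequality. Inequality (7) follows because $c_j(\iota(t))$ is non-decreasing in $t$. □

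**Proposition 5.2 (counting).** *Let $F$ be a set of items, and call an item* live *if it has positive mass and is not in $F$. Suppose every item of $F$ is better than every live item. Then for $k\ge1$,*
$$\Pr\big(f(Z\cup F)\ge|F|+k\big)\ge\Pi_k(D_k),$$
*where $D_k=\mathbb E\big[(|S\setminus F|-k+1)\,\mathbf 1\{|S|\ge|F|+k\}\big]$.*

**Proof.** Scan the live items, best first, while moving a pointer along the Poisson process from $0$. For item $i$, inspect the interval of length $-\ln(1-x_i)\ge x_i$ after the pointer. If it contains a point, select $i$ and move to the first such point. Otherwise reject $i$ and move to the end of the interval. The selected items are distributed as $Z\setminus F$.

Let $A$ be the set of items rejected before the $k$th selection, or all rejected items if there are fewer than $k$ selections. The mass of $A$ is at most $\tau_k$.

Fix an outcome of the scan with $\tau_k<D_k$. Then $\mathbb E_S|S\cap A|<D_k$, so some outcome of $S$ has
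$$|S|\ge|F|+k\quad\text{and}\quad|S\cap A|\le|S\setminus F|-k.$$
This outcome contains $k$ live items outside $A$. Hence at least $k$ items were selected, and the first $k$ of them are the best $k$ live items outside $A$. Match them to those $k$ items of $S$, and match $F$ in order to $|F|$ other items of $S$. By dominance, they form an admissible set together with $F$. □

For *deadlines* $t_1\ge\dots\ge t_k\ge0$, define
$$\Psi(t_1,\dots,t_k)=\mathbb E\min\Big\{k,\ \min_{j\le k}\big(j-1+N(t_j)\big)\Big\}.\tag{8}$$
By König's theorem, this is the expected size of a largest matching of Poisson points to deadlines that they do not exceed. The matching has size at least $l$ exactly when $\tau_1\le t_l,\dots,\tau_l\le t_1$. This gives
$$\begin{aligned}\Psi(t_1,t_2)&=2-e^{-t_2}-(1+t_2)e^{-t_1},\\ \Psi(t_1,t_2,t_3)&=\Psi(t_1,t_2)+1-e^{-t_3}-t_3e^{-t_2}-(t_2t_3-t_3^2/2)e^{-t_1}.\end{aligned}\tag{9}$$

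The function $\Psi$ is non-decreasing in each deadline. It is also concave in a common shift $z\ge0$ of all deadlines. Indeed, the shift adds the same independent Poisson variable of mean $z$ to every $N(t_j)$, and the minimum in (8) is concave in that variable.

**Proposition 5.3 (deadlines).** *Let $o$ be an item of mass $0$ that is better than all items of positive mass. If $m>t_1\ge\dots\ge t_k\ge0$ and*
$$\sum_{j=1}^kc_j(\iota(t_j))+c_{k+1}(o)\le B,\tag{10}$$
*then $\mathbb Ef(Z\cup\{o\})\ge1+\Psi(t_1,\dots,t_k)$.*

**Proof.** Allow item $i\in Z$ to be matched to deadline $t_j$ when $i\le\iota(t_j)$. By dominance, any matched set is admissible together with $o$. A largest matching has size
$$\min\Big\{k,\ \min_j\big(j-1+|Z\cap\{1,\dots,\iota(t_j)\}|\big)\Big\},$$
which is concave in the multiplicity of each item.

A concave function $\phi$ satisfies $\phi(l)\le\phi(0)+l(\phi(1)-\phi(0))$ for integers $l\ge0$. Hence, as in [3], the expectation does not increase when each Bernoulli multiplicity is replaced by a Poisson variable of the same mean. Take these variables to be the numbers of Poisson points in the items' intervals. The items up to $\iota(t_j)$ then receive at least $N(t_j)$ points. □

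### 5.2 The Value of a Best Item

Let $o$ be an item that is better than every other item of positive mass. Its own mass $x=x_o$ may be zero. Put
$$\Phi=\mathbb Ef(Z\cup\{o\}).$$
Suppose $\mu=m-1>0$, and let $q=\min\{\mu,\Pr(|S|\ge2)\}$. We apply Proposition 5.2 with $F=\{o\}$, which is admissible by dominance. Here
$$D_1=\mathbb E(|S|-1)^++\Pr(|S|\ge2,\ o\notin S),\qquad D_k\ge\mathbb E(|S|-k)^+.$$
Since $\mathbb E(|S|-1)^+\ge\mu$, we obtain
$$\mu+(q-x)^+\le D_1\le m-x,\qquad D_k\ge\mu-(k-1)q.\tag{11}$$
Consequently,
$$\Phi\ge1+\Pi_1\big(\mu+(q-x)^+\big)+\sum_{k\ge2}\Pi_k\big(\mu-(k-1)q\big).\tag{12}$$

**Proposition 5.4.** *If $0<\mu\le0.48$, then $\Phi\ge1+\mu(1-x)$.*

**Proof.** Compare (12) with $1+\sum_k\Pi_k(\mu)=1+\mu$. For $k\ge2$, the density $\Pi_k'$ is non-decreasing on $(-\infty,1]$. The terms with $k\ge2$ therefore lose at most
$$\sum_{k\ge2}(k-1)q\,\frac{e^{-\mu}\mu^{k-1}}{(k-1)!}=q\mu.$$
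Let $d=(q-x)^+\le0.48$. The term with $k=1$ gains
$$e^{-\mu}(1-e^{-d})\ge d\,e^{-0.48}\,\frac{1-e^{-0.48}}{0.48}\ge0.49\,d\ge\mu d.$$
The net loss is at most $\mu(q-d)\le\mu x$. □

**Proposition 5.5.** *If $m\ge m^*$, then $\Phi\ge\gamma(m-x+1)$.*

**Proof.** We use induction on the number of items other than $o$ that have positive mass. Only case (c3) invokes the induction hypothesis. Numerical comparisons use (3).

**(c1) $m\le1.48$.** Here $\mu<\gamma$, so Proposition 5.4 gives $\Phi\ge m-\gamma x$. By (3), $m\ge\gamma(m+1)$ whenever $m\ge m^*$.

**(c2) $m>1.48$ and $m-x\le2.23$.** We use two linear bounds:
$$\Pi_1(t)\ge\tfrac\gamma2t+0.236\ \text{ on }[0.48,2.23],\qquad\Pi_2(t)\ge\tfrac\gamma2t-0.058\ \text{ on }[0,2.23].$$
The first holds at both endpoints, and $\Pi_1$ is concave. The same argument proves the second on $[1,2.23]$. On $[0,1]$, the function $\Pi_2$ is convex, and its tangent at $0.47$ gives $\Pi_2(t)\ge0.2937t-0.057$, which suffices.

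Let $d_1=\mu+(q-x)^+$ and $d_2=\mu-q$. By (11) they lie in the required ranges, and $d_1+d_2\ge2(\mu-x)$. Since $2\gamma<1.178$, inequality (12) gives
$$\Phi\ge1+\Pi_1(d_1)+\Pi_2(d_2)\ge\gamma(\mu-x)+1.178\ge\gamma(m-x+1).$$

In the remaining cases $m-x>2.23$. Deleting $o$ from $S$ changes neither $\Phi$ nor $m-x$. From now on we therefore assume $x=0$ and $m>2.23$, and we prove $\Phi\ge\gamma(m+1)$.

**(c3) $2.23<m\le3$.** Let $i$ be the best item of positive mass. Put $y=x_i$, $m'=m-y$, $\delta=m-2$ and $\Phi_2=\mathbb Ef(Z\cup\{o,i\})$. We claim that
$$\Phi_2\ge2.2\qquad\text{and}\qquad\Phi_2\ge\gamma(m'+2).\tag{13}$$
We use Proposition 5.2 with $F=\{o,i\}$, which is admissible because $m>1$. As $D_1\ge\mathbb E(|S|-2)^+\ge\delta$, we have $\Phi_2\ge2+\Pi_1(0.23)>2.2$. For the second inequality there are two possibilities.

*First, suppose that $|S|\le3$ always.* Then $q_3=\Pr(|S|=3)\ge\delta$. With $y'=\min\{y,\delta\}$,
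$$D_1\ge3q_3-\min\{y,q_3\}\ge3\delta-y'.$$
It suffices to show that
$$1-e^{-(3\delta-y')}\ge\gamma(4+\delta-y')-2\qquad\text{for }0.23\le\delta\le1,\ 0\le y'\le\delta.$$
The left side is concave and the right side is affine, so we only need the four corners.

| $(\delta,y')$ | $(0.23,0)$ | $(0.23,0.23)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| left side exceeds | 0.498 | 0.368 | 0.950 | 0.864 |
| right side is below | 0.489 | 0.354 | 0.942 | 0.354 |

*Second, suppose that some outcome has at least four items.* Then $c(\{i,i,i,i\})\le B$ by dominance. Call a live item $\ell$ *blocked* if $\{o,i,\ell\}$ is not admissible. Let $v$ be the total mass of the blocked items.

No outcome contains two blocked items. Otherwise the better of the two, say $\ell$, would have $c(\{\ell,\ell\})\le B$. Applying (7) to an equal mixture of $\{\ell,\ell\}$ and $\{i,i,i,i\}$ would give $c(\{\ell,i,i\})\le B$, so $\ell$ would not be blocked. Hence $v\le1$ is the probability that $S$ contains a blocked item.

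By dominance, an outcome with a blocked item has at most two items. Thus $m\le3-v+\mathbb E(|S|-3)^+$, and
$$D_2\ge\mathbb E(|S|-3)^+\ge m'-3+v.$$
Also, $Z$ contains a live item that is not blocked with probability at least $\Pi_1(m'-v)$. Together, these facts give $\Phi_2-\gamma(m'+2)\ge\Gamma(m')$, where
$$\Gamma(t)=2+\Pi_1(t-v)+\Pi_2(t-3+v)-\gamma(t+2).$$

We show that $\Gamma\ge0$ on $[1,3]$, which contains $m'$. On $[1,3-v]$ the function is concave, and $\Gamma(1)\ge2-3\gamma>0$. On $[3-v,3]$ put $z=t-3+v$. Then $t-v\ge z+1$, so
$$\Gamma'(t)\le(z+1/e)e^{-z}-\gamma\le e^{1/e-1}-\gamma<0.$$
It remains to check $\Gamma(3)=3-5\gamma-e^{v-3}+\Pi_2(v)$. For $v\le0.1$ it exceeds $0.058-e^{-2.9}>0$. On $[0.1,1]$ it increases with $v$, because $ve^{-2v}>e^{-3}$ there. This proves (13).

Conditioning on whether $i\in Z$ gives $\Phi=y\Phi_2+(1-y)\Phi'$. Here $\Phi'$ is the value of $\Phi$ for the random set $S\setminus\{i\}$, whose mass is $m'$. If $m'\ge m^*$, induction and (13) give
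$$\Phi\ge y\gamma(m'+2)+(1-y)\gamma(m'+1)=\gamma(m+1).$$
If $m'<m^*$, then $y>0.8$. Since $\Phi'\ge1$,
$$\Phi\ge1+1.2y\ge m^*+\gamma y=\gamma(m^*+1+y)\ge\gamma(m+1).$$

The last three cases use Proposition 5.3. By (9), $\Psi(2,1,0)=\Psi(2,1)>1.361>4\gamma-1$ and $\Psi(4,3,2)>2.568>6\gamma-1$. Concavity under shifts yields
$$1+\Psi(m-1,m-2,m-3)\ge\gamma(m+1)\qquad\text{for }3\le m\le5.\tag{14}$$

**(c4) $m=3+\delta$ with $0<\delta\le0.8$.** Split the integral (6) as follows.

- For $c_1$, split $[2+\delta,3+\delta)$ at $2+2\delta$.
- For $c_2$, split $[1+\delta,2+\delta)$ at $1+2\delta$.
- The integral of $c_3$ is at least $c_3(\iota(\delta))\ge\delta c_3(\iota(\delta))+(1-\delta)c_3(o)$.
- The integral of $c_4$ is at least $\delta c_4(o)$.

Bounding the pieces for $c_1$ and $c_2$ at their left endpoints, we get
$$\begin{aligned}B\ge{}&\delta\big[c_1(\iota(2+\delta))+c_2(\iota(1+\delta))+c_3(\iota(\delta))+c_4(o)\big]\\&+(1-\delta)\big[c_1(\iota(2+2\delta))+c_2(\iota(1+2\delta))+c_3(o)\big].\end{aligned}$$
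One of the two brackets is at most $B$. If it is the first, (14) finishes the case. If it is the second, then $\Phi\ge1+\Psi(2+2\delta,1+2\delta)$. This bound is concave in $\delta$, and it exceeds $\gamma(4+\delta)$ at $\delta=0$. It does so at $\delta=0.8$ too, since $\Psi(3.6,2.6)>1.827>4.8\gamma-1$.

**(c5) $m=3+\delta$ with $0.8<\delta<1$.** Let $\mathcal E$ be an event of probability $\delta$ on which $|S|$ takes its largest values, with ties broken at random. Then $\mathbb E[\,|S|\mid\mathcal E\,]\ge4$. This is clear if $\Pr(|S|\ge4)\ge\delta$. Otherwise $|S|\le3$ outside $\mathcal E$, and so $\mathbb E[|S|\mathbf 1_{\mathcal E}]\ge m-3(1-\delta)=4\delta$.

The masses conditional on $\mathcal E$ are at most $x_i/\delta$. Their layout $\iota'$ therefore satisfies $\iota'(t)\ge\iota(\delta t)$ for $0\le t<4$. Applying (7) to the conditional distribution gives
$$\sum_{j=1}^4c_j\big(\iota((4-j)\delta)\big)\le B.$$
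Hence $\Phi\ge1+\Psi(3\delta,2\delta,\delta)$. This bound increases with $\delta$, and the two evaluations
$$\Psi(2.4,1.6,0.8)>1.864>4.86\gamma-1,\qquad\Psi(2.58,1.72,0.86)>1.953>5\gamma-1$$
cover $\delta\le0.86$ and $\delta\ge0.86$, respectively.

**(c6) $m\ge4$.** Let $k=\lfloor m\rfloor$. By (7), the deadlines $m-1,\dots,m-k+1$ satisfy (10). For $m<5$, inequality (14) finishes the proof.

Replacing $m$ by $m+1$ keeps these deadlines and adds one more, a unit later than the latest. The matching grows whenever this last unit interval contains a point. So $\Psi$ grows by at least $1-1/e>\gamma$, and the bound extends to all $m\ge4$. □

### 5.3 The Sampling Inequality

**Proposition 5.6.** *Let $S$ be any random admissible set, and let $Z$ be an independent sample with the same marginals. Then*
$$\mathbb Ef(Z)\ge\gamma\,\mathbb E|S|.$$
*No larger constant is valid for all $R$.*

**Proof.** Define
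$$W(m)=\begin{cases}1-e^{-m},&0\le m\le1,\\m-1+e^{1-m}-e^{-m},&1\le m\le m^*,\\\gamma m,&m\ge m^*.\end{cases}$$
We have $W(m)\ge\gamma m$, by concavity on the first range and by the definition of $\gamma$ on the second. We prove $\mathbb Ef(Z)\ge W(m)$ by induction on the number of items of positive mass.

If $m\le1$, then $\mathbb Ef(Z)\ge\Pr(Z\ne\emptyset)\ge W(m)$. Otherwise let $o$ be the best item of positive mass, and let $x$ be its mass. The induction hypothesis for $S\setminus\{o\}$ gives
$$\mathbb Ef(Z)\ge x\Phi+(1-x)W(m-x).\tag{15}$$
If $m\ge m^*$, Proposition 5.5 shows that the right side is at least
$$x\gamma(m-x+1)+(1-x)\gamma(m-x)=\gamma m.$$

Now let $0<\mu=m-1<\mu^*$, and substitute $\Phi\ge1+\mu(1-x)$ in (15). The quantity $\chi=1-(1-x)e^x=\int_0^xte^t\,dt$ lies between $x^2/2$ and $e^xx^2/2$.

If $x\le\mu$, the resulting bound minus $W(m)$ equals
$$x^2(1-\mu)-(1-1/e)e^{-\mu}\chi\ \ge\ x^2\big(1-\mu-\tfrac12\big)\ \ge\ 0.$$
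If $x>\mu$, the difference equals $\mu x(1-x)+e^{-m}\chi-(e^{-\mu}-1+\mu)$. Since $e^{-m}>0.23>\mu^2$ and $e^{-\mu}-1+\mu\le\mu^2/2$, it is at least
$$\mu x(1-x)-\tfrac12\mu^2(1-x^2)=\mu(1-x)\big(x-\tfrac12\mu(1+x)\big)\ \ge\ 0.$$
This completes the induction.

For sharpness, take $h$ heavy and $h$ light items. Let $S$ be a uniformly random set of $R$ light items with probability $\mu^*/R$, and a uniformly random heavy item otherwise. Then $f(Z)$ is at most the number of light items in $Z$, plus one if $Z$ has a heavy item and no light one. As $h\to\infty$, the resulting bound on $\mathbb Ef(Z)/\mathbb E|S|$ tends to $\rho(R,\mu^*)$, which tends to $\gamma$ as $R\to\infty$. □

### 5.4 The Approximation Guarantee

**Proposition 5.7.** *For every instance of the BJCRP, the algorithm of Section 4 returns a placement and tolerable lists whose expected hit ratio is at least $(\gamma-4\epsilon)H_{OPT}$.*

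**Proof.** Let $P^*$ be optimal. If $|P^*|\le n^5$, it is found in Step 1. Otherwise fix its optimal lists, so that the hit ratio is a sum of contributions of individual cached items.

Consider the $n^5$ largest items of $P^*$, and let $s$ be the smallest size among them. Delete the $n^4$ of them that contribute least, and let $G$ be the rest of them. Then $C'\ge n^4s$, so the pair $(G,s)$ is examined. What remains of $P^*$ gives a feasible solution of (5) of value at least $(1-\epsilon)H_{OPT}$.

Let $\widetilde P$ be the set formed in Step 3 for this pair. For each user $u$, consider the random set that equals $S$ with probability $(1-\epsilon)z_{uS}$ and is empty otherwise. Its marginals are at most those of $\widetilde P$. Proposition 5.6 and the monotonicity of $f_u$ give $\mathbb Ef_u(\widetilde P)\ge\gamma(1-\epsilon)\sum_S|S|z_{uS}$. The linear part of $H$ loses at most a factor $1-\epsilon$. Hence
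$$\mathbb EH(\widetilde P)\ge\gamma(1-\epsilon)^2(1-2\epsilon)H_{OPT}.$$

It remains to subtract the outcomes that overflow the cache. Let $X=L(\widetilde P\setminus G)$. Then $\mathbb EX\le(1-\epsilon)C'$ and $\operatorname{Var}X\le sC'\le\epsilon^4C'^2$. Consequently,
$$\Pr(X>C')\le\epsilon^2,\qquad\mathbb E(X-C')^+\le\epsilon^2C'.$$
Every item of $\widetilde P$ fits in the cache by itself. Greedy packing therefore splits $\widetilde P$ into at most $1+2L(\widetilde P)/C=3+2(X-C')/C$ placements. By subadditivity, the overflowing outcomes contribute at most $5\epsilon^2H_{OPT}$ to $\mathbb EH(\widetilde P)$.

The expected ratio is thus at least $\gamma(1-4\epsilon)-5\epsilon^2$, which is at least $\gamma-4\epsilon$ for $\epsilon\le1/4$. □

By Proposition 3.3, no randomized polynomial-time algorithm attains a constant ratio above $\gamma$ on all instances unless $\mathrm{NP}\subseteq\mathrm{BPP}$. So $\gamma$ is the approximation threshold of the BJCRP.

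## 6 Model Extensions and Future Work

Proposition 5.6 concerns one user at a time, so the guarantee also holds when users have different list lengths.

It also applies to any knapsack with unit profits. Given $k$ objects, take $R=k$ and a large number $a$. Add $k$ items of score $a$, give each object the score $a$ minus its size, and choose the tolerance so that $B$ is the knapsack capacity. The admissible sets of objects are then the feasible packings. Hence $\gamma$ is the exact worst-case ratio between the expected largest packing of an independent sample and the expected size of a random packing with the same marginals.

Several questions remain open. For a fixed $R\ge2$, we only locate the threshold between $\gamma$ and $\inf_{0<\mu\le1/2}\rho(R,\mu)$. Our proofs do not cover attention that depends on the position in the list, or users who reach several caches. Finally, the enumeration in Step 1 is polynomial but impractical, and we have not evaluated the algorithm on traces.

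## 7 Related Work

The model, the windows and constraint (1) come from [1], which proves the window problem NP-complete and proposes a heuristic for it. Guarantees for related problems were obtained for soft cache hits [7], [9] and for cache-aware related-item lists [8]. Closest in aim is the work of Tsigkari and Spyropoulos [2], who obtain a constant ratio in networks of caches. They treat recommendation quality as a term of the objective or as a minimum for each item, and both choices preserve submodularity. Floors on average relevance appear in [10], where recommendations are optimized for given cache contents, and as an optional safeguard in [11].

Under windows, the best list contains $\min\{R,|P\cap\mathcal W_u|\}$ cached items. This is the multi-coverage objective, whose threshold under a cardinality constraint is $1-R^Re^{-R}/R!$ [3], [4]. Those papers, like [18], treat concave functions of a count. We borrow from [4] the label cover problem and the outline of the soundness argument. Our use of two item types is what takes the hardness ratio below $1-1/e$.

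Proposition 5.6 is a correlation gap bound in the sense of [12]. For monotone submodular functions the constant is $1-1/e$; see [13], and [14] for refinements on matroids. For knapsacks with arbitrary profits, Jiang, Ma and Zhang [15] guarantee $1/(3+e^{-2})\approx0.319$ of the standard relaxation, even online. Balkanski and Hartline [16] give bounds that approach $1$ when all items are small. The Bruss–Robertson inequality bounds the expected number of packed items from above [17]. Our bound is from below. It requires unit profits, allows arbitrary sizes, and is sharp.

## 8 Conclusions

Treating the distortion tolerance as a budget for the whole list can raise the hit ratio by an unbounded factor over recommendation windows. For one cache and equal attention to recommendations, we have determined the computational price of doing so. The problem loses submodularity and is harder to approximate than submodular caching, but a ratio arbitrarily close to $\gamma=0.5882\ldots$ is still achievable in randomized polynomial time. No larger constant is achievable for all list lengths unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
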